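\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Speed and Accuracy in Optimal Sequential Sampling\\ with Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent picks one of two actions after sampling a costly Brownian signal for as long as she likes. Fudenberg, Strack, and Strzalecki showed that if her prior about the utility difference is Gaussian, her quicker choices are more often correct. We extend this to every symmetric prior, as a consequence of a characterization that covers all priors. The accuracy of a given choice is nonincreasing in decision time, for every sampling cost, if and only if the probability that this choice is correct is nonincreasing along the curve of signals that leave the agent indifferent. Among mean-zero priors on the utility difference with a smooth positive density, only the symmetric ones meet this condition for both choices. If trials are weighted by the utility at stake, accuracy is nonincreasing in decision time under every prior.
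\end{abstract}

\section{Introduction}

When experimental subjects decide for themselves how long to deliberate between two items, their slow answers are often wrong more frequently than their quick ones \citep{Swensson,Luce,RM}. \citet{FSS15,FSS18}, henceforth FSS, show that an optimal policy can produce this pattern. Their agent watches a Brownian signal whose drift is the utility difference between the items, holds a Gaussian prior about that difference, and pays for the time she uses. Across trials drawn from the prior, her probability of choosing correctly then declines with her decision time. FSS call this \emph{subjective speed-accuracy complementarity}.\footnote{This is Theorem 5 of \citet{FSS15}, whose numbering we follow.}

In this paper we ask which priors have that implication. The question matters for applications of the drift-diffusion model (DDM), because the distribution of trials is set by the experimenter and is rarely Gaussian: a typical design has a few levels of difficulty, with sides assigned at random. The proof in FSS does not reach such designs, as it rests on the fact that all Gaussian posteriors are shifted and rescaled copies of each other. We allow any prior under which the utility difference has a finite mean, any monotone relation between drift and utility, and any continuous flow cost that does not fall over time.

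Our main result, Theorem \ref{thm:main}, is a necessary and sufficient condition. At each time there is one value of the signal that makes the agent indifferent. Compute the posterior probability, at that value, that the left item is the better one. Left choices become less accurate over time, whatever the cost, exactly when this probability does not rise over time. The condition involves only Bayes' rule, so it can be checked without solving a stopping problem.

Under a symmetric prior the probability in question is always one half. The theorem of FSS therefore holds for all symmetric priors, and accuracy is strictly decreasing unless there are only two states (Theorem \ref{thm:sym}). It also survives a class of errors in the agent's beliefs. For skewed priors the conclusion can fail. When utility is proportional to the drift and the prior has mean zero and a smooth positive density, symmetry is necessary for both choices to display complementarity at all costs (Theorem \ref{thm:rigid}). One version of complementarity needs no assumption on the shape of the prior: if each trial is weighted by the utility at stake, later choices are never more accurate than earlier choices of the same item (Theorem \ref{thm:stakes}).

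The closest earlier result for general priors is due to \citet{EV15}. They assume that all errors are equally costly, so that the agent's payoff is a function of her probability of being right, and they prove that the boundaries for this probability are monotone. They leave other loss functions as an open problem. \citet{EW} and \citet{BW} study sampling from exponential families. The latter paper treats the posterior expectation of any monotone function of the state and shows that, at a given current value, it responds less to new data at later times; see also \citet{EV16}. In our setting that comparison concerns the expected utility difference at which the agent stops. A falling threshold for this difference does not settle what happens to accuracy, because the posterior is tightening as well. In the Gaussian model this is the gap between Theorems 3 and 5 of FSS.

The Gaussian problem goes back to \citet{Chernoff} and \citet{Bather}, and \citet{ZM} describe its boundary by an integral equation. \citet{LMS} extend the accuracy result of FSS to correlated and asymmetric Gaussian priors when the agent also divides her attention between the items. We keep a single signal, as in the standard DDM.

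Several of our tools are borrowed. The concentration of the posterior along curves of constant confidence is due to \citet[Proposition 3.7 and Corollary 3.8]{EV15}; we apply it after the familiar step of absorbing a weight into the prior. Comparing diffusions by running them on a common Brownian clock follows \citet{JT} and \citet{EKV}, and FSS use a deterministic version of it. Our sign-counting argument is in the tradition of \citet{Karlin}. The main additions are Lemma \ref{lem:shape}, which reduces a comparison of payoffs at all beliefs to a comparison at the point of indifference, and the argument that forces symmetry in Theorem \ref{thm:rigid}.

\section{Choice Processes and Accuracy}

\subsection{Observables}

In each trial there is a state $\theta\in\mathbb R$, and the agent chooses $l$ or $r$ at some time $\tau$. The utility of $l$ minus that of $r$ is $u(\theta)$. We assume throughout that $u$ is nondecreasing and that $\sgn u(\theta)=\sgn\theta$. Thus $l$ is correct when $\theta>0$, $r$ is correct when $\theta<0$, and $\theta=0$ is a tie. In choice tasks the leading case is $u(\theta)=\theta$. A perception task with a fixed prize has $u(\theta)=\sgn\theta$.

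States are drawn from a distribution $\mu$, which is also the agent's prior. We require only that $\int|u|\,d\mu<\infty$ and that both $\{\theta>0\}$ and $\{\theta<0\}$ have positive probability. We call $\mu$ \emph{binary} if its support has exactly two points. The analyst records the choice and the time, and knows the state from the stimulus or from separately elicited ratings.

\subsection{Speed and Accuracy}

The analyst may count all trials equally, or give more weight to those where more is at stake. We treat these options together.

\begin{definition}
A \emph{weight} is a function $w$ with $w(0)=0$ and $w(\theta)>0$ for $\theta\ne0$, such that on each of $(-\infty,0)$ and $(0,\infty)$ both $w$ and $|u|/w$ are nondecreasing in $|\theta|$.
\end{definition}

Every weight is bounded by a multiple of $1+|u|$, and so is integrable. The \emph{accuracy} of choice $i\in\{l,r\}$ at time $t$ is
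\[
a^i_w(t)=\frac{\E[\,w(\theta)\ind_{\{i\text{ is correct}\}}\mid \tau=t,\ i\text{ is chosen}\,]}{\E[\,w(\theta)\mid \tau=t,\ i\text{ is chosen}\,]}.
\]
The weight $w=\ind_{\{\theta\neq0\}}$ gives \emph{ordinary accuracy}, the probability that the choice is correct when ties are discarded. The weight $w=|u|$ gives \emph{stake-weighted accuracy}, the share of the utility at stake that the agent secures.

\begin{definition}
Choice $i$ displays \emph{speed-accuracy complementarity} for $w$ if $a^i_w$ is nonincreasing on $(0,\infty)$. The complementarity is \emph{strict} if $a^i_w$ is strictly decreasing.
\end{definition}

When the two ordinary accuracies coincide, their common value is the probability of a correct choice given the decision time alone. This is the quantity shown to be decreasing in the proof of Theorem 5 of FSS.

Weights also describe mistaken beliefs. Suppose the agent's prior is $\mu$ but states are really drawn from the distribution proportional to $w(\theta)\mu(d\theta)$. Then the ordinary accuracy in the analyst's data is $a^i_w$.

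\section{Optimal Stopping}

\subsection{Statement of the model}

The agent observes $Z_t=\theta t+B_t$, where $B$ is a standard Brownian motion independent of $\theta$. Let $(\mathcal F_t)$ be the augmented filtration of $Z$, let $X_t=\E[u(\theta)\mid\mathcal F_t]$, and write $x^{\pm}=\max\{\pm x,0\}$. A \emph{cost function} is a continuous, nondecreasing $c:[0,\infty)\to(0,\infty)$. Measuring utility relative to $r$, the agent solves
\begin{equation}\label{eq:problem}
\max_{\tau}\ \E\Big[X_\tau^+-\int_0^\tau c(s)\,ds\Big]
\end{equation}
over stopping times. We write $\tau^*$ for the smallest optimal one.\footnote{FSS have a signal $Z^i$ with drift $\theta^i$ and noise $\alpha$ for each item. If $\theta^l+\theta^r$ is independent of $\theta^l-\theta^r$, as it is under both of their priors, the sum of the signals is irrelevant. Their problem is then \eqref{eq:problem} with $Z=(Z^l-Z^r)/(\alpha\sqrt2)$, $u(\theta)=\alpha\sqrt2\,\theta$, and constant $c$.}

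For $t>0$ and a function $f$ of the state, put
\[
M_f(t,z)=\int f(\theta)\,e^{\theta z-\theta^2t/2}\,\mu(d\theta).
\]
The posterior $\mu_{t,z}$ after observing $Z_t=z$ gives $f$ the expectation $M_f/M_1$. With $w_\pm=w\ind_{\{\pm\theta>0\}}$, the weighted posterior probability that $l$ is correct is
\[
\Pi_w(t,z)=M_{w_+}(t,z)/M_w(t,z).
\]
As $z$ increases, $M_{w_+}$ rises from $0$ to $\infty$ and $M_{w_-}$ falls from $\infty$ to $0$, both with nonzero derivative. So $\Pi_w(t,\cdot)$ is an increasing diffeomorphism from $\mathbb R$ to $(0,1)$. The agent is indifferent between the items when $\Pi_{|u|}=1/2$. This equation defines a smooth \emph{indifference curve} $z=z_0(t)$.

\begin{fact}\label{fact:bdry}
There are continuous real functions $b^r<z_0<b^l$ on $(0,\infty)$ such that at any time $t>0$ the agent stops and chooses $l$ if $Z_t\ge b^l(t)$, stops and chooses $r$ if $Z_t\le b^r(t)$, and otherwise continues. Either $\tau^*=0$ almost surely or $\tau^*>0$ almost surely, and the latter holds if $\int u\,d\mu=0$. When $\tau^*>0$, each choice is made with positive probability in every open interval of positive times.
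\end{fact}

By Fact \ref{fact:bdry} and Bayes' rule,
\begin{equation}\label{eq:acc}
a^l_w(t)=\Pi_w(t,b^l(t)),\qquad a^r_w(t)=1-\Pi_w(t,b^r(t)).
\end{equation}
When $\tau^*>0$ these are the unique continuous versions of the accuracies. When $\tau^*=0$ nothing is observed at positive times, and we take \eqref{eq:acc} as the definition.

\subsection{Arbitrary Priors}

We begin with the form of complementarity that always holds.

\begin{theorem}\label{thm:stakes}
For every prior and every cost function:
\begin{enumerate}
\item Both choices display speed-accuracy complementarity in stake-weighted accuracy.
\item The complementarity is strict if $\mu$ is not binary.
\item If $0$ is in the support of $\mu$ and $u$ is continuous at $0$, both stake-weighted accuracies converge to $1/2$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

To see why, weight the prior by $|u|$. The agent then behaves as if every correct answer earned the same prize, but time cost $c/|u(\theta)|$ in state $\theta$. Compare two histories of different lengths with the same weighted confidence. After the longer one, the posterior lies closer to zero on each side. The signal is then less informative about the sign of $\theta$, and time is more expensive relative to the prize. Both effects favor stopping.

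Theorem \ref{thm:stakes} implies that the expected utility difference at each boundary shrinks over time, as it does in Theorem 3 of FSS.\footnote{That difference is $(2\Pi_{|u|}-1)M_{|u|}/M_1$. At a fixed time it is increasing in $\Pi_{|u|}$. At a fixed value of $\Pi_{|u|}$ its magnitude is nonincreasing in time, by Lemma \ref{lem:level} in the Appendix.} When $u=\sgn$ and there are no ties, part 1 is the monotonicity result of \citet{EV15}.

For other weights, and in particular for ordinary accuracy, an indifferent agent need not be right half of the time. She may think that $l$ is probably a little worse but possibly much better. Define the \emph{accuracy at indifference} by
\[
\gamma_w(t)=\Pi_w(t,z_0(t)).
\]
This function does not depend on the cost or on the stopping rule. Our main result says that it determines whether complementarity holds.

\begin{theorem}\label{thm:main}
Fix a prior $\mu$, a weight $w$, and $T\ge0$. The following are equivalent.
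\begin{enumerate}
\item $\gamma_w$ is nonincreasing on $(T,\infty)$.
\item $a^l_w$ is nonincreasing on $(T,\infty)$ for every cost function.
\item $a^l_w$ is nonincreasing on $(T,\infty)$ for an unbounded set of constant costs.
\end{enumerate}
If these hold and $\mu$ is not binary, then $a^l_w$ is strictly decreasing on $(T,\infty)$ for every cost function. The same statements hold for $a^r_w$, with $1-\gamma_w$ in place of $\gamma_w$.
\end{theorem}

The condition is necessary because a high cost pushes both boundaries close to the indifference curve. For sufficiency, consider an agent who leans toward $l$. She samples only in order to switch to $r$ if the evidence turns. As before, moving her confidence by a given amount gets more expensive over time. But now the gain from switching at a given confidence changes too. The direction is not obvious, since both the benefit of a correct switch and the loss from a mistaken one shrink. We show that the expected utility difference, per unit of weight, is first concave and then convex as a function of confidence. This shape implies that if the gain from switching is falling at the point of indifference, then it is falling wherever it is positive.

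\subsection{Symmetric Priors}

Say that $\mu$ is \emph{symmetric up to a tilt} if the measure $e^{\zeta\theta}\mu(d\theta)$ is invariant under $\theta\mapsto-\theta$ for some $\zeta\in\mathbb R$. This covers all symmetric priors, all posteriors that can be reached from them, and Gaussian priors with any mean.

\begin{theorem}\label{thm:sym}
Suppose $u$ is odd and $\mu$ is symmetric up to a tilt. For every even weight $w$ and every cost function, $a^l_w=a^r_w$, and this function is nonincreasing. It is strictly decreasing if $\mu$ is not binary. In particular, these conclusions hold for the probability of a correct choice given the decision time, with ties discarded.
\end{theorem}

The Gaussian case with linear $u$ and constant cost gives Theorem 5 of FSS. For a general symmetric prior, the result says that any uncertainty at all about the difficulty of the trial makes slower choices strictly less accurate. The exception is needed, because a binary prior and a constant cost yield the simple DDM, where accuracy is constant.

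Because $w$ is arbitrary, the agent's beliefs need not be correct. Suppose her prior $\mu$ is symmetric with no atom at zero. Complementarity holds for every symmetric true distribution under which $|\theta|$ lies, in the likelihood ratio order, between its law under $\mu$ and its law under $|u|\mu/\int|u|\,d\mu$. Thus the agent may moderately overestimate how hard the trials are.

\subsection{Skewed Priors}

By Theorem \ref{thm:main}, both choices display complementarity at all costs exactly when $\gamma_w$ is constant. For regular priors in choice tasks, this leaves only the case covered by Theorem \ref{thm:sym}.

\begin{theorem}\label{thm:rigid}
Let $u(\theta)=\theta$. Suppose that in a neighborhood of $0$ the prior has a density that is positive and differentiable at $0$. Both choices display complementarity in ordinary accuracy for every cost function if and only if $\mu$ is symmetric up to a tilt. If $\mu$ has mean zero, this holds if and only if $\mu$ is symmetric.
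\end{theorem}

When the condition fails, Theorem \ref{thm:main} shows that one of the choices violates complementarity at every sufficiently high constant cost. The proof of Theorem \ref{thm:rigid} first shows that a constant accuracy at indifference must equal $1/2$, so that the posterior median is zero whenever the posterior mean is. It then shows that the two can agree at all times only under symmetry.

Two examples, both with $u(\theta)=\theta$ and ordinary accuracy, show what skewed priors can do. First, let the states $-1,1,3$ have probabilities $\frac23,\frac16,\frac16$, so that the mean is zero. Let $y=e^{2z-4t}$ be the posterior odds of $3$ against $1$. Indifference requires $4e^{-2z}=1+3y$, and therefore
\[
y(1+3y)=4e^{-4t},\qquad \gamma_w(t)=\frac{1+y}{2+4y}.
\]
So $\gamma_w$ rises from $1/3$ to $1/2$. Choices of $r$ display strict complementarity at every cost. At high costs, some slower choices of $l$ are strictly more accurate than faster ones.

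Second, let the prior density be $e^{-\theta^2/2}$ times two different positive constants on the two half-lines. A change of variables shows that $\Pi_w$ and $\Pi_{|u|}$ depend only on $z/\sqrt{1+t}$. Hence $\gamma_w$ is constant, and both choices display strict complementarity. This prior is not symmetric up to a tilt, so the regularity assumption in Theorem \ref{thm:rigid} cannot be dropped.

\section{Conclusion}

The prediction that slow choices are less accurate does not depend on a Gaussian prior. It holds whenever the two sides are treated symmetrically, the agent knows the distribution of trials, and her cost of time does not fall. In asymmetric designs the prediction for each choice can be read from the accuracy at indifference, and the stake-weighted prediction holds regardless. An analyst who observes the stakes can therefore test optimal sampling with correct beliefs without specifying the prior or the level of the cost.

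Our results average over states and concern a one-dimensional signal. For skewed priors they also condition on the choice made. Accuracy pooled across the two choices then depends on how the mix of choices shifts over time, and we have not characterized it.

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix: Proofs}}
\medskip

\noindent We argue for choice $l$. The statements for $r$ follow by exchanging the labels of the items.

\section{General Results}

\subsection{The Value Function}

For $t>0$, let $\mathbb P_{t,z}$ be the law under which $\theta\sim\mu_{t,z}$ and $Z_s=z+\theta(s-t)+B_s-B_t$ for $s\ge t$. The process $X$ is a uniformly integrable martingale and $X^+=X+X^-$. So the continuation problem is equivalent to
\begin{equation}\label{eq:V}
V(t,z)=\sup_{\tau\ge t}\E_{t,z}\Big[X_\tau^--\int_t^\tau c(s)\,ds\Big],
\end{equation}
where $V\ge0$ is the gain over choosing $l$ at once. By uniform integrability and monotone convergence, the payoff of $\tau\wedge n$ converges to that of $\tau$. Hence bounded stopping times suffice in \eqref{eq:V}.

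We use two standard facts about optimal stopping \citep{ElKaroui,PS}. First, for bounded $\tau$,
\begin{equation}\label{eq:dpp}
V(t,z)\ge\E_{t,z}\Big[V(\tau,Z_\tau)-\int_t^\tau c(s)\,ds\Big].
\end{equation}
Second, the first time at which $V(s,Z_s)=X_s^-$ is finite and is the smallest optimal stopping time, again denoted $\tau^*$.\footnote{The reward process is continuous and of class (D) on bounded intervals, so the finite-horizon theory applies. The smallest optimal times increase with the horizon, are at most $\tau^*$, and have expected cost at most $\E_{t,z}u^-(\theta)$. Their limit is therefore finite, and it is optimal by uniform integrability. An optimal time stops only where $V=X^-$, so the limit is $\tau^*$. The same argument applies at time $0$.}

\begin{lemma}\label{lem:V}
The function $V$ is lower semicontinuous, $V(t,z_0(t))>0$, and
\begin{equation}\label{eq:budget}
\E_{t,z}\int_t^{\tau^*}c(s)\,ds\le \E_{t,z}\,u^-(\theta).
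\end{equation}
If $\int u\,d\mu=0$, stopping at time $0$ is not optimal.
\end{lemma}

\begin{proof}
Fix a rule that specifies a bounded sampling duration and a choice as functions of the increments $Z_{t+\cdot}-Z_t$. Its payoff is continuous in $(t,z)$ by dominated convergence. Since $V$ is the supremum of these payoffs, it is lower semicontinuous. Inequality \eqref{eq:budget} follows from $V\ge0$ and $X_\tau^-\le\E[u^-(\theta)\mid\mathcal F_\tau]$.

Suppose the current expectation of $u(\theta)$ is zero. Sample for time $\epsilon$ and choose $r$ if the signal has fallen. With $\Phi$ the standard normal distribution function, the gross gain is
\[
-\E\big[u(\theta)\Phi(-\theta\sqrt\epsilon)\big]=\E\big[u(\theta)\big(\Phi(\theta\sqrt\epsilon)-\tfrac12\big)\big].
\]
The last integrand is nonnegative. Restricting it to a compact set of nonzero states with positive probability shows that the gain is at least a positive constant times $\sqrt\epsilon$ for small $\epsilon$. The cost is $O(\epsilon)$.
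\end{proof}

It follows that $\{V=0\}$ is the set where the agent stops and chooses $l$. This set is closed and lies strictly above the indifference curve.

\subsection{Curves of Constant Confidence}

Fix a weight $w$. For $t>0$ and integrable $f$, the function $M_f$ is smooth, with $\partial_zM_f=M_{\theta f}$ and $\partial_tM_f=-\frac12M_{\theta^2f}$. We change coordinates from $(t,z)$ to $(t,\pi)$, where $\pi=\Pi_w(t,z)$, and regard
\[
\sigma=\partial_z\Pi_w,\qquad h=\frac{M_1}{M_w},\qquad g=\frac{M_u}{M_w},\qquad \kappa=\frac{c(t)\,h}{\sigma^2},\qquad R=hV
\]
as functions of $(t,\pi)\in(0,\infty)\times(0,1)$. The first three are smooth, and $\sigma,h,\kappa$ are continuous and positive. The sign of $g(t,\pi)$ is that of $\pi-\gamma_w(t)$.

The statement about $\sigma$ in the next lemma is Corollary 3.8 of \citet{EV15}, applied to the weighted prior. We include a proof because the same computation handles $h$.

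\begin{lemma}\label{lem:level}
For fixed $\pi$, $\sigma$ is nonincreasing in $t$, while $h$ and $\kappa$ are nondecreasing in $t$. If $\mu$ is not binary, $\kappa$ is strictly increasing in $t$.
\end{lemma}

\begin{proof}
Let $z(t)$ solve $\Pi_w(t,z(t))=\pi$. At a given $t$, set
\[
q(\theta)=z'(t)\theta-\tfrac12\theta^2-\tfrac{d}{dt}\log M_w(t,z(t)).
\]
Along the curve,
\begin{equation}\label{eq:along}
\frac{d}{dt}\frac{M_f}{M_w}=\frac{M_{fq}}{M_w}.
\end{equation}
Taking $f=w_\pm$ gives $M_{w_+q}=M_{w_-q}=0$. So $q$ has a root $\theta_+>0$ and a root $\theta_-<0$. Being a concave quadratic, it is positive between them and negative outside. If $\varphi$ is nondecreasing in $|\theta|$ on each half-line, we obtain
\begin{equation}\label{eq:sign}
M_{\varphi w_\pm q}=M_{(\varphi-\varphi(\theta_\pm))w_\pm q}\le0.
\end{equation}

Now
\[
\sigma=\frac{(1-\pi)M_{|\theta|w_+}+\pi M_{|\theta|w_-}}{M_w}.
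\]
By \eqref{eq:along} and \eqref{eq:sign} with $\varphi=|\theta|$, we have $\sigma_t\le0$. The inequality is strict unless $\mu$ is concentrated on $\{\theta_-,0,\theta_+\}$. Taking instead $\varphi=-1/w$ gives
\[
h_t=M_q/M_w\ge\mu(\{0\})\,q(0)/M_w,
\]
which is nonnegative, and positive if $\mu$ has an atom at $0$. Since $c$ is positive and nondecreasing, the claims about $\kappa$ follow.
\end{proof}

\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item If $g_{\pi\pi}(t,\pi_1)>0$, then $g_{\pi\pi}(t,\pi)>0$ for all $\pi>\pi_1$.
\item If $\gamma_w$ is nonincreasing on $(T,\infty)$, then so is $g^-(\cdot,\pi)$ for every $\pi$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of 1}: The hypothesis implies that $g(t,\cdot)$ is not affine. It suffices to show that $g_{\pi\pi\pi}>0$ at every zero of $g_{\pi\pi}(t,\cdot)$, for then there can be no first zero to the right of $\pi_1$.

Let $\bar\pi=\Pi_w(t,\bar z)$ be such a zero, and let $\lambda_0+\lambda_1\pi$ be the tangent to $g(t,\cdot)$ there. Put $f=u-\lambda_0w-\lambda_1w_+$, so that
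\[
M_f=M_w\cdot(g-\lambda_0-\lambda_1\pi).
\]
Since $g(t,\cdot)$ is not affine, $f$ is not zero $\mu$-almost everywhere. Differentiating in $z$ shows that at $(t,\bar z)$
\begin{equation}\label{eq:moments}
M_f=M_{\theta f}=M_{\theta^2f}=0,\qquad M_{\theta^3f}=M_w\,\sigma^3g_{\pi\pi\pi}.
\end{equation}

We have $f(0)=0$, and $f/w$ is nondecreasing in $\theta$ on each half-line because $w$ is a weight. So there are $x_-\in[-\infty,0]$ and $x_+\in[0,\infty]$ such that $f\le0$ on $(-\infty,x_-)\cup(0,x_+)$ and $f\ge0$ on $(x_-,0)\cup(x_+,\infty)$. Let
\[
p(\theta)=(\theta-x_-)\,\theta\,(\theta-x_+),
\]
where the first factor is replaced by $1$ if $x_-=-\infty$, and the last by $-1$ if $x_+=\infty$. Then $fp\ge0$.

If $M_{fp}(t,\bar z)$ were zero, the signed measure $f\mu_{t,\bar z}$ would be carried by the nonzero roots of $p$, of which there are at most two. It annihilates $1$ and $\theta$ by \eqref{eq:moments}, so it would vanish, a contradiction. Hence $M_{fp}(t,\bar z)>0$. By \eqref{eq:moments}, $p$ cannot have degree two or less. So $p$ is a monic cubic and $M_{\theta^3f}=M_{fp}>0$, as required.

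\medskip\noindent\textbf{Proof of 2}: As functions of $(t,z)$, both $\Pi_w$ and $M_u/M_w$ are annihilated by the operator $\partial_t+\frac12\partial_z^2+(\partial_z\log M_w)\partial_z$. The chain rule then gives
\begin{equation}\label{eq:pde}
g_t+\tfrac12\sigma^2g_{\pi\pi}=0.
\end{equation}
Let $t>T$. At $\pi=\gamma_w(t)$ we have $g=0$ and $g_\pi\ge0$, so $g_t=-\gamma_w'(t)\,g_\pi\ge0$. By \eqref{eq:pde}, $g_{\pi\pi}\le0$ at that point. By part 1, $g_{\pi\pi}(t,\pi)\le0$ for all $\pi\le\gamma_w(t)$. Using \eqref{eq:pde} again, $g_t\ge0$ wherever $g\le0$. \qed

\subsection{A Change of Measure and of Time}

Let $\beta$ be a Brownian motion started at $\pi\in(0,1)$, and let $\xi$ be its exit time from $(0,1)$. For $t>0$, consider the pathwise differential equation
\begin{equation}\label{eq:clock}
\frac{dA^t_v}{dv}=\sigma(A^t_v,\beta_v)^{-2},\qquad A^t_0=t.
\end{equation}
The right side is continuous in $v$ and locally Lipschitz in $A^t_v$. So there is a unique maximal solution, it is adapted to $\beta$, and solutions with different initial values do not meet. Call a stopping time $S<\xi$ of $\beta$ \emph{feasible from $t$} if $A^t_S$ is bounded, and put
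\[
J_t(S)=\E\Big[g^-(A^t_S,\beta_S)-\int_0^S\kappa(A^t_v,\beta_v)\,dv\Big].
\]

\begin{lemma}\label{lem:clock}
Almost surely, $A^t$ exists on $[0,\xi)$ and tends to infinity at $\xi$. Let $\pi=\Pi_w(t,z)$. The relation $\tau=A^t_S$ matches the bounded stopping times in \eqref{eq:V} with the times $S$ feasible from $t$, and $J_t(S)$ is $h(t,\pi)$ times the payoff of $\tau$. Consequently $R(t,\pi)=\sup_SJ_t(S)$, and for feasible $S$,
\begin{equation}\label{eq:dppR}
R(t,\pi)\ge\E\Big[R(A^t_S,\beta_S)-\int_0^S\kappa(A^t_v,\beta_v)\,dv\Big].
\end{equation}
\end{lemma}

\begin{proof}
Write $\pi_s=\Pi_w(s,Z_s)$. Define a probability measure $\mathbb Q$ by $d\mathbb Q/d\mathbb P_{t,z}=h(t,\pi)w(\theta)$. For bounded $\tau$, its density on $\mathcal F_\tau$ is $h(t,\pi)/h(\tau,\pi_\tau)>0$. Since $h(s,\pi_s)X_s=g(s,\pi_s)$,
\begin{equation}\label{eq:Q}
h(t,\pi)\,\E_{t,z}\Big[X^-_\tau-\int_t^\tau c(s)\,ds\Big]
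=\E^{\mathbb Q}\Big[g^-(\tau,\pi_\tau)-\int_t^\tau c(s)h(s,\pi_s)\,ds\Big].
\end{equation}

Under $\mathbb Q$, the process $\pi_s=\mathbb Q(\theta>0\mid\mathcal F_s)$ is a continuous martingale in $(0,1)$, with quadratic variation $\langle\pi\rangle_s=\int_t^s\sigma(s',\pi_{s'})^2\,ds'$. It converges to $\ind_{\{\theta>0\}}$, because $Z_s/s\to\theta$. By the Dambis--Dubins--Schwarz theorem \citep[Chapter V, Theorems 1.6 and 1.7]{RY}, $\pi_s=\beta_{\langle\pi\rangle_s}$ for a Brownian motion $\beta$ started at $\pi$, and therefore $\langle\pi\rangle_\infty=\xi$. The inverse of $s\mapsto\langle\pi\rangle_s$ solves \eqref{eq:clock}, so it is $A^t$. This proves the first claim.

The path of $\beta$ up to $v$ and the path of $Z$ up to $A^t_v$ determine each other, so stopping times correspond as stated. Substituting $s=A^t_v$ turns the right side of \eqref{eq:Q} into $J_t(S)$. The same two steps turn \eqref{eq:dpp} into \eqref{eq:dppR}.
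\end{proof}

\begin{lemma}\label{lem:mono}
Suppose $\gamma_w$ is nonincreasing on $(T,\infty)$, and let $T<t<t'$. If $S$ is feasible from $t'$, then it is feasible from $t$ and
\begin{equation}\label{eq:gap}
J_t(S)\ge J_{t'}(S)+\E\int_0^S\big[\kappa(A^{t'}_v,\beta_v)-\kappa(A^t_v,\beta_v)\big]\,dv,
\end{equation}
where the integrand is nonnegative. In particular, $R(t,\pi)\ge R(t',\pi)$.
\end{lemma}

\begin{proof}
Use the same $\beta$ for both starting times. Then $T<A^t_v<A^{t'}_v$ for all $v<\xi$, since both solve the differential equation in \eqref{eq:clock}. Now apply part 2 of Lemma \ref{lem:shape} to the reward and Lemma \ref{lem:level} to the cost.
\end{proof}

\section{Speed and Accuracy}

\subsection{Proof of Fact \ref{fact:bdry} and Theorem \ref{thm:stakes}}

In this subsection $w=|u|$. Then $g=2\pi-1$ and $\gamma_w\equiv1/2$, so Lemma \ref{lem:mono} applies with $T=0$. Part 2 of Theorem \ref{thm:stakes} is a case of the strictness claim in Theorem \ref{thm:main}, whose proof below does not use it.

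\subsubsection{Characterization and monotonicity}

Let $L_t=\{\pi:R(t,\pi)=0\}$. By Lemma \ref{lem:V}, this set is closed in $(0,1)$ and contained in $(1/2,1)$. By Lemma \ref{lem:mono}, it grows with $t$.

Suppose $\bar\pi\in L_t$, and start at $(t,\pi)$ with $\pi>\bar\pi$. The agent stops no later than the first time $\pi_s=\bar\pi$. Hence $X^-_{\tau^*}=0$, her payoff in \eqref{eq:V} is nonpositive, and $\pi\in L_t$. Thus $L_t=[a(t),1)$ for a nonincreasing function $a$ with values in $(1/2,1]$. The agent continues whenever $1/2\le\pi<a(t)$.

Suppose $a(t_1)=1$, and fix $t_0\in(0,t_1)$. Starting from $(t_0,z)$ above the indifference curve, the agent continues until $t_1$ unless $Z$ reaches that curve. As $z\to\infty$, we have $\mu_{t_0,z}(\theta>0)\to1$, so the probability of reaching it by $t_1$ vanishes. The left side of \eqref{eq:budget} then stays bounded away from zero, while the right side $M_{u^-}/M_1$ tends to zero. This contradiction shows that $a<1$.

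So $\Pi_w(t,b^l(t))=a(t)$ defines a finite boundary $b^l>z_0$. Once we show that it is continuous, \eqref{eq:acc} identifies $a$ with $a^l_{|u|}$, which proves part 1 of the theorem.

\subsubsection{Continuity}

Since $\{R=0\}$ is closed and $a$ is nonincreasing, $a$ is right-continuous. Suppose $a(t_0-)>a(t_0)$. Choose a compact interval $I\subset(a(t_0),a(t_0-))$ of positive length with midpoint $\pi$, and start at $(t_0-\epsilon,\pi)$.

On $[t_0/2,t_0]\times I$, the function $\sigma$ is bounded and $ch\ge\delta$ for some $\delta>0$. By the time change, the $\mathbb Q$-probability that $\pi_s$ leaves $I$ by time $t_0$ is $o(\epsilon)$. If it does not leave, then $\tau^*=t_0$ and $g^-(\tau^*,\pi_{\tau^*})=0$. Since $g^-\le1$, applying \eqref{eq:Q} to $\tau^*\wedge n$ and letting $n\to\infty$ gives
\[
R(t_0-\epsilon,\pi)\le o(\epsilon)-\delta\epsilon\,(1-o(\epsilon)).
\]
This contradicts $R\ge0$ for small $\epsilon$. So $a$ and $b^l$ are continuous.

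\subsubsection{Decision times}

On bounded intervals the law of $Z$ is equivalent to Wiener measure. Hence $\{\tau^*=0\}$ has probability zero or one. By Lemma \ref{lem:V} it has probability zero when $\int u\,d\mu=0$.

Suppose $\tau^*>0$ and let $0<t_1<t_2$. For some $t_0\in(0,t_1)$, the event $\{\tau^*>t_0\}$ has positive probability. From any point between the boundaries at $t_0$, there is a continuous path that stays strictly above $b^r$, stays strictly below $b^l$ through time $t_1$, and passes strictly above $b^l$ before $t_2$. Every uniform neighborhood of this path has positive probability. So $l$ is chosen during $(t_1,t_2)$ with positive probability. This completes the proof of Fact \ref{fact:bdry}.

\subsubsection{The limit}

Assume the hypotheses of part 3, and suppose $a(\infty)>1/2$. Choose a compact interval $I\subset(1/2,a(\infty))$ of positive length with midpoint $\pi$, and let $S_I$ be the exit time of $\beta$ from $I$. Starting from $(t,\pi)$, the agent does not stop before her confidence leaves $I$. Lemma \ref{lem:clock} applied to $\tau^*\wedge n$, together with Lemma \ref{lem:level}, gives
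\begin{equation}\label{eq:limit}
0\le R(t,\pi)\le1-\E[S_I]\,\min_I\kappa(t,\cdot)\qquad\text{for all }t.
\end{equation}

The posteriors $\mu_{t,z}$ increase with $z$ in the likelihood ratio order. So $\E_{t,z}u^+$ is nondecreasing in $z$ and $\E_{t,z}u^-$ is nonincreasing in $z$. For $\pi'=\Pi_w(t,z)\in I$, it follows that
\[
\frac{1-\pi'}{h(t,\pi')}=\min\{\E_{t,z}u^+,\E_{t,z}u^-\}\le\E_{t,0}|u|.
\]
For any $\eta>0$,
\[
\E_{t,0}|u|\le\sup_{|\theta|\le\eta}|u(\theta)|+\frac{e^{-\eta^2t/2}\int|u|\,d\mu}{e^{-\eta^2t/8}\,\mu(|\theta|<\eta/2)},
\]
so $\E_{t,0}|u|\to0$ as $t\to\infty$. Thus $h(t,\cdot)\to\infty$ uniformly on $I$. As $\sigma$ is nonincreasing in $t$, the same is true of $\kappa$. This contradicts \eqref{eq:limit}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Sufficiency}

Assume statement 1. By Fact \ref{fact:bdry} and \eqref{eq:acc}, in the coordinates defined by $w$ we have $\{\pi:R(t,\pi)=0\}=[a^l_w(t),1)$. By Lemma \ref{lem:mono} and $R\ge0$, this set grows with $t$ on $(T,\infty)$. This is statement 2, which clearly implies statement 3.

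\subsubsection{Necessity}

We claim that for each $t_1>0$, $b^l(t_1)\to z_0(t_1)$ as the constant cost $c$ tends to infinity. Fix $t_0\in(0,t_1)$ and $\bar\pi\in(1/2,1)$, and choose $z$ with $\Pi_{|u|}(t_0,z)\in(1/2,\bar\pi)$. Let $\rho$ be the smaller of $t_1$ and the first time after $t_0$ that $\Pi_{|u|}(s,Z_s)$ leaves $(1/2,\bar\pi)$.

If $a^l_{|u|}(t_1)\ge\bar\pi$, then part 1 of Theorem \ref{thm:stakes} gives $\tau^*\ge\rho$ under $\mathbb P_{t_0,z}$. By \eqref{eq:budget},
\[
c\,\E_{t_0,z}[\rho-t_0]\le\E_{t_0,z}\,u^-(\theta).
\]
Neither expectation depends on $c$, and the first is positive. So $1/2<a^l_{|u|}(t_1)<\bar\pi$ for all large $c$, which proves the claim.

It follows that $a^l_w\to\gamma_w$ pointwise as $c\to\infty$. A pointwise limit of nonincreasing functions is nonincreasing, so statement 3 implies statement 1.

\subsubsection{Strictness}

Assume statement 1 and that $\mu$ is not binary. Suppose $a^l_w\equiv\bar\pi$ on $[t_1,t_4]$, where $t_1>T$ and $t_j=t_1+2(j-1)\Delta$ with $\Delta>0$. Choose $\eta>0$ such that $I=[\bar\pi-\eta,\bar\pi+\eta]\subset(\gamma_w(t_1),1)$. The agent then continues throughout $[t_1,t_4]\times[\bar\pi-\eta,\bar\pi)$.

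Let $K$ bound both $\sigma^{-2}$ and $\kappa$ on $[t_1,t_4]\times I$, and put $v_0=\Delta/K$. As long as $v\le v_0$ and $\beta$ has stayed in $I$, we have $A^{t_j}_v\le t_j+\Delta$ for $j=1,2,3$. By Lemma \ref{lem:level},
\[
\delta:=\min_I\big[\kappa(t_3,\cdot)-\kappa(t_2+\Delta,\cdot)\big]>0.
\]

Start $\beta$ at $\bar\pi-x$, where $0<x\le\eta/2$. Let $S_0$ be the smaller of $v_0$ and the exit time from $(\bar\pi-\eta,\bar\pi)$. For $n\ge t_4$, the rule $\tau^*\wedge n$ from $(t_3,\bar\pi-x)$ corresponds to a time $S\ge S_0$. Applying \eqref{eq:gap} and letting $n\to\infty$,
\[
R(t_2,\bar\pi-x)\ge R(t_3,\bar\pi-x)+\delta\,\E[S_0]\ge\delta\,\E[S_0].
\]
With probability $2x/\eta$, the process $\beta$ reaches $\bar\pi-\eta/2$ before $\bar\pi$. From there it stays in $(\bar\pi-\eta,\bar\pi)$ for a further time $v_0$ with a positive probability that does not depend on $x$. So $\E[S_0]$ is at least a positive constant times $x$. By Lemma \ref{lem:mono}, there is therefore $\delta'>0$ with
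\[
R(s,\pi)\ge\delta'(\bar\pi-\pi)^+\qquad\text{for }s\in[t_1,t_2],\ |\pi-\bar\pi|\le\eta/2.
\]

Finally, start at $(t_1,\bar\pi)$. For $\epsilon\le v_0$, let $S$ be the smaller of $\epsilon$ and the first time that $|\beta_v-\bar\pi|=\eta/2$. By \eqref{eq:dppR},
\[
0=R(t_1,\bar\pi)\ge\delta'\,\E\big[(\bar\pi-\beta_S)^+\big]-K\epsilon.
\]
The expectation is asymptotic to a positive constant times $\sqrt\epsilon$, so the right side is positive for small $\epsilon$. This contradiction shows that $a^l_w$ is constant on no subinterval of $(T,\infty)$, and so is strictly decreasing there. \qed

\subsection{Proof of Theorem \ref{thm:sym}}

Let $e^{\zeta\theta}\mu(d\theta)$ be symmetric. Then $\mu_{t,\zeta-y}$ is the reflection of $\mu_{t,\zeta+y}$. Since $u$ is odd, the continuation problems at these two points differ only in the labels of the items. Hence $z_0\equiv\zeta$ and $b^l-\zeta=\zeta-b^r$. Since $w$ is even, $\Pi_w(t,\zeta+y)=1-\Pi_w(t,\zeta-y)$. Therefore $a^l_w=a^r_w$ and $\gamma_w\equiv1/2$. Theorem \ref{thm:main} with $T=0$ gives the result. \qed

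\subsection{Proof of Theorem \ref{thm:rigid}}

Sufficiency follows from Theorem \ref{thm:sym}. For necessity, let $w=\ind_{\{\theta\ne0\}}$. By Theorem \ref{thm:main}, both $\gamma_w$ and $1-\gamma_w$ are nonincreasing, so $\gamma_w$ is constant.

\subsubsection{The constant is one half}

Let $m$ be the density near $0$, and put $z_\infty=-m'(0)/m(0)$. For fixed $z$ and small $\eta>0$, as $t\to\infty$,
\[
M_\theta(t,z)=\int_0^\eta x\big(m(x)e^{xz}-m(-x)e^{-xz}\big)e^{-x^2t/2}\,dx+O(e^{-\eta^2t/2}).
\]
The term in parentheses is $2m(0)(z-z_\infty)x+o(x)$ as $x\to0$. So for $z\neq z_\infty$ and large $t$, $M_\theta(t,z)$ has the sign of $z-z_\infty$. It follows that $z_0(t)\to z_\infty$.

For fixed $z$, both $M_{w_+}(t,z)$ and $M_{w_-}(t,z)$ are asymptotic to $m(0)\int_0^\infty e^{-x^2t/2}dx$. So $\Pi_w(t,z)\to1/2$. For large $t$, $\gamma_w(t)$ lies between $\Pi_w(t,z_\infty-1)$ and $\Pi_w(t,z_\infty+1)$. Hence $\gamma_w\equiv1/2$.

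\subsubsection{Symmetry}

There is a time $t>0$ such that $z_0(t)-z_0(t+s)$ does not change sign for $s\ge0$. If $z_0$ is constant, any $t$ will do. If $z_0(t_1)>z_\infty$ for some $t_1$, take a maximizer of $z_0$ on $[t_1,\infty)$. If $z_0(t_1)<z_\infty$ for some $t_1$, take a minimizer.

Put $\zeta=z_0(t)$ and $D(s)=M_{\sgn}(t+s,\zeta)$. Because $\gamma_w\equiv1/2$, the sign of $D(s)$ is that of $\zeta-z_0(t+s)$. So $D(0)=0$ and $D$ does not change sign. By a change of variables, there is a constant $C\in(0,\infty)$ such that for all $\theta$,
\[
C\theta=\int_0^\infty\sgn(\theta)\big(1-e^{-\theta^2s/2}\big)s^{-3/2}\,ds.
\]
Integrate this identity against $e^{\theta\zeta-\theta^2t/2}\mu(d\theta)$. Fubini's theorem applies because $M_{|\theta|}(t,\zeta)<\infty$, and it gives
\[
0=C\,M_\theta(t,\zeta)=-\int_0^\infty D(s)\,s^{-3/2}\,ds.
\]
As $D$ is continuous and does not change sign, $D\equiv0$.

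Restrict $e^{\theta\zeta-\theta^2t/2}\mu(d\theta)$ to each open half-line, and take the images of the two restrictions under $\theta\mapsto\theta^2/2$. The function $D$ is the difference of their Laplace transforms, so the two images are equal. Hence $e^{\zeta\theta}\mu(d\theta)$ is symmetric.

Finally, call this symmetric measure $\mu^*$. The mean of $\mu$ is $-\int\theta\sinh(\zeta\theta)\,\mu^*(d\theta)$, which vanishes only if $\zeta=0$. So a mean-zero prior that is symmetric up to a tilt is symmetric. \qed

\begin{thebibliography}{99}\small

\bibitem[Bather(1962)]{Bather} Bather, J. A. (1962): ``Bayes Procedures for Deciding the Sign of a Normal Mean,'' \emph{Proceedings of the Cambridge Philosophical Society}, 58, 599--620.

\bibitem[Bayraktar and Wang(2026)]{BW} Bayraktar, E., and Y. Wang (2026): ``Convex Order and Preservation of Convexity for Bayesian Posterior Updates,'' arXiv:2609.05065.

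\bibitem[Chernoff(1961)]{Chernoff} Chernoff, H. (1961): ``Sequential Tests for the Mean of a Normal Distribution,'' \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 79--91.

\bibitem[Ekstr\"om, Karatzas, and Vaicenavicius(2022)]{EKV} Ekstr\"om, E., I. Karatzas, and J. Vaicenavicius (2022): ``Bayesian Sequential Least-Squares Estimation for the Drift of a Wiener Process,'' \emph{Stochastic Processes and their Applications}, 145, 335--352.

\bibitem[Ekstr\"om and Vaicenavicius(2015)]{EV15} Ekstr\"om, E., and J. Vaicenavicius (2015): ``Bayesian Sequential Testing of the Drift of a Brownian Motion,'' \emph{ESAIM: Probability and Statistics}, 19, 626--648; arXiv:1509.00675.

\bibitem[Ekstr\"om and Vaicenavicius(2016)]{EV16} Ekstr\"om, E., and J. Vaicenavicius (2016): ``Optimal Liquidation of an Asset under Drift Uncertainty,'' \emph{SIAM Journal on Financial Mathematics}, 7, 357--381.

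\bibitem[Ekstr\"om and Wang(2022)]{EW} Ekstr\"om, E., and Y. Wang (2022): ``Bayesian Sequential Composite Hypothesis Testing in Discrete Time,'' \emph{ESAIM: Probability and Statistics}, 26, 265--282.

\bibitem[El Karoui(1981)]{ElKaroui} El Karoui, N. (1981): ``Les aspects probabilistes du contr\^ole stochastique,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Mathematics 876, Springer.

\bibitem[Fudenberg, Strack, and Strzalecki(2015)]{FSS15} Fudenberg, D., P. Strack, and T. Strzalecki (2015): ``Stochastic Choice and Optimal Sequential Sampling,'' arXiv:1505.03342.

\bibitem[Fudenberg, Strack, and Strzalecki(2018)]{FSS18} Fudenberg, D., P. Strack, and T. Strzalecki (2018): ``Speed, Accuracy, and the Optimal Timing of Choices,'' \emph{American Economic Review}, 108, 3651--3684.

\bibitem[Janson and Tysk(2003)]{JT} Janson, S., and J. Tysk (2003): ``Volatility Time and Properties of Option Prices,'' \emph{Annals of Applied Probability}, 13, 890--913.

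\bibitem[Karlin(1968)]{Karlin} Karlin, S. (1968): \emph{Total Positivity}, Stanford University Press.

\bibitem[Liang, Mu, and Syrgkanis(2022)]{LMS} Liang, A., X. Mu, and V. Syrgkanis (2022): ``Dynamically Aggregating Diverse Information,'' \emph{Econometrica}, 90, 47--80.

\bibitem[Luce(1986)]{Luce} Luce, R. D. (1986): \emph{Response Times}, Oxford University Press.

\bibitem[Peskir and Shiryaev(2006)]{PS} Peskir, G., and A. Shiryaev (2006): \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser.

\bibitem[Ratcliff and McKoon(2008)]{RM} Ratcliff, R., and G. McKoon (2008): ``The Diffusion Decision Model: Theory and Data for Two-Choice Decision Tasks,'' \emph{Neural Computation}, 20, 873--922.

\bibitem[Revuz and Yor(1999)]{RY} Revuz, D., and M. Yor (1999): \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer.

\bibitem[Swensson(1972)]{Swensson} Swensson, R. G. (1972): ``The Elusive Tradeoff: Speed vs Accuracy in Visual Discrimination Tasks,'' \emph{Perception \& Psychophysics}, 12, 16--32.

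\bibitem[Zhitlukhin and Muravlev(2013)]{ZM} Zhitlukhin, M. V., and A. A. Muravlev (2013): ``On Chernoff's Hypotheses Testing Problem for the Drift of a Brownian Motion,'' \emph{Theory of Probability and Its Applications}, 57, 708--717.

\end{thebibliography}

\end{document}
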